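# Strong second-order symmetric duality at global solutions without a third-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known strong duality theorem for Wolfe type second-order symmetric dual programs over cones assumes a nonsingular Hessian and a condition on third derivatives. We show that the latter, depending on how it is read, is either unsatisfiable or equivalent to the vanishing of the auxiliary vector. For global optimal solutions and $C^2$ data we remove it, using only the bonvexity hypotheses already imposed for weak duality. If the defining function is also convex–concave on the whole space, the Hessian condition can be replaced by a Slater condition, which is automatic for polyhedral cones. For such functions and polyhedral cones, a finite optimal value of either program implies that both are solvable with equal values. This property characterizes polyhedral cones.

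*MSC:* 26A51; 90C30; 90C46; 49N15

*Keywords:* Nonlinear programming; Second-order symmetric duality; Strong duality; η-Bonvexity; Polyhedral cones

## 1. Introduction

Two programs form a symmetric dual pair when the rule that produces the second from the first also produces the first from the second. Dorn [5] constructed such a pair for quadratic programs. Dantzig et al. [4] treated a convex–concave function $k(x,y)$, and Bazaraa and Goode [2] allowed closed convex cones as constraint sets.

Second-order duals, which contain an auxiliary vector $p$, go back to Mangasarian [10] and Mond [13]. Gulati et al. [6] proved strong duality for a Wolfe type second-order symmetric pair over cones. Their Theorem 3.2 requires $k$ to be thrice differentiable and assumes, at a local solution $(\bar x,\bar y,\bar p)$, that

- (H1) $\nabla_{yy}k(\bar x,\bar y)$ is nonsingular;
- (H2) $\bar p^{T}\nabla_y(\nabla_{yy}k(\bar x,\bar y)\bar p)=0$ implies $\bar p=0$.

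Nondifferentiable, multiobjective, mixed and variational models have also been studied [1,8,9]. The strong duality theorems of this kind known to us retain a nonsingular Hessian, together with a side condition that forces $\bar p=0$ in the Fritz John system.

In this paper we do not try to force $\bar p=0$. Instead, a minimum principle produces another optimal solution at which $p=0$. For $k$ of class $C^2$ this gives the following results.

1. At a global solution, (H2) can be deleted under the weak duality hypotheses of [6] (Corollary 3.1). In place of those hypotheses, concavity of $k(\bar x,\cdot)$ and one inequality at the solution suffice to give a Kuhn–Tucker pair $(\bar x,\bar v)$ with the optimal value. The inequality is also necessary for this (Theorem 3.2).
2. If $k$ is convex–concave on the whole space, (H1) can at the same time be weakened to a Slater condition, and deleted when the cones are polyhedral (Theorem 3.2).
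3. The duality theorem of linear programming, including existence of solutions, holds for all such $k$ satisfying the weak duality hypotheses if and only if both cones are polyhedral (Theorem 3.4).

Section 4 gives consequences for the Mond–Weir pair. Section 5 shows that, without (H2), the solution must be global and the dual solution need not have second component $\bar y$.

## 2. Notations and preliminaries

Throughout, $C_1\subseteq R^n$ and $C_2\subseteq R^m$ are closed convex cones, possibly with empty interior. The polar of a cone $C$ is $C^*=\{z: x^Tz\le 0\text{ for all }x\in C\}$, and its normal cone at $x\in C$ is $N_C(x)=C^*\cap x^\perp$.

The function $k:R^n\times R^m\to R$ is of class $C^2$. We call it *convex–concave* if $k(\cdot,y)$ is convex for every $y\in R^m$ and $k(x,\cdot)$ is concave for every $x\in R^n$.

**Definition 2.1** (*cf. Suneja et al. [16]*). A function $h\in C^2(R^m)$ is *η-bonvex* at $y$ if, for all $v,q\in R^m$,
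$$h(v)-h(y)\ge \eta(v,y)^T[\nabla h(y)+\nabla^2h(y)q]-\tfrac12q^T\nabla^2h(y)q.$$

For $h\in C^2(R^m)$ put
$$V(h)=\{e:\nabla^2h(y)e=0\text{ for all }y\}.$$
If $e\in V(h)$, then $e^T\nabla h$ is constant. For convex or concave $h$, the subspace $V(h)$ consists of those $e$ such that $h$ is affine on every line parallel to $e$. The restriction $h_0$ of $h$ to $V(h)^\perp$ has $V(h_0)=\{0\}$.

**Lemma 2.1.** *Let $h\in C^2(R^m)$ be convex.*

(a) *If $V(h)=\{0\}$, there is a nonempty open set $W$ such that each $w\in W$ admits $\delta,c>0$ with $h(y)\ge w^Ty+\delta|y|-c$ for all $y$.*

(b) *There is a point $y$ with $\ker\nabla^2h(y)=V(h)$.*

**Proof.** (a) The gradients of $h$ lie in no hyperplane, so there are $m+1$ affinely independent gradients $g_i$. By convexity, $h(y)\ge\max_i g_i^Ty-c$ for some $c>0$. Take for $W$ the interior of the simplex with vertices $g_i$.

(b) Restrict $h$ to $V(h)^\perp$ and take $w$ as in (a). For small $\varepsilon>0$, the function $h(y)-w^Ty-\varepsilon|y|^2$ has a local minimum on $V(h)^\perp$. At that point $\nabla^2h$ is positive definite on $V(h)^\perp$. □

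The next lemma is our main tool. It does not assume that $h$ attains its infimum.

**Lemma 2.2.** *Let $h\in C^2(R^m)$ be convex and nonnegative, and suppose that*
$$\nabla h(y)+\nabla^2h(y)p=0\quad\Longrightarrow\quad p^T\nabla^2h(y)p\ge 2h(y).\tag{2.1}$$
*Then there is $y^*$ with $h(y^*)=0$ and $\ker\nabla^2h(y^*)=V(h)$. Moreover, $h(y)\ge\delta\operatorname{dist}(y,V(h))-c$ for some $\delta,c>0$ and all $y$.*

**Proof.** Being nonnegative, $h$ is constant along $V(h)$, and its restriction to $V(h)^\perp$ satisfies (2.1). If $h$ is constant, (2.1) gives $h=0$. We may therefore assume that $V(h)=\{0\}$ and $m\ge1$.

Fix $w\in W$ and $\delta,c$ as in Lemma 2.1(a). Choose $\kappa>0$ with $\kappa|w|<\sqrt{\delta/2}$. For $\rho>2c/\delta$ put
$$a=\kappa/\sqrt\rho,\qquad \theta(y)=\sqrt{h(y)}-a\,w^Ty.$$
Let $|y|=\rho$. If $w^Ty\le-\delta\rho/2$, then $\theta(y)\ge\kappa\delta\sqrt\rho/2$. Otherwise
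$$\theta(y)\ge\sqrt{\delta\rho/2-c}-\kappa|w|\sqrt\rho .$$
Both bounds tend to $+\infty$ with $\rho$. Fix $\rho$ so that $\theta>\theta(0)=\sqrt{h(0)}$ on the sphere $|y|=\rho$. For small $\varepsilon>0$, the function $\theta(y)-\varepsilon|y|^2$ then attains its minimum over $|y|\le\rho$ at an interior point $y_\varepsilon$.

We claim that $h(y_\varepsilon)=0$. If not, $\sqrt h$ is $C^2$ near $y_\varepsilon$ and its Hessian at $y_\varepsilon$ is at least $2\varepsilon I$. Writing $g=\nabla h(y_\varepsilon)$ and $H=\nabla^2h(y_\varepsilon)$, we find that $H-gg^T/(2h(y_\varepsilon))$ is positive definite, and hence so is $H$. Put $p=-H^{-1}g$ and $q=p^THp=-g^Tp$. By (2.1), $q\ge2h(y_\varepsilon)>0$. Thus $p\neq0$ and
$$0<p^T\Big(H-\frac{gg^T}{2h(y_\varepsilon)}\Big)p=q-\frac{q^2}{2h(y_\varepsilon)}\le0,$$
which is impossible.

Let $y_w$ be a cluster point of $y_\varepsilon$ as $\varepsilon\to0$. Then $h(y_w)=0$. Also, $y_w$ minimizes $\theta$ over the ball and so is an interior point. Hence
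$$\sqrt{h(y)}\ge a\,w^T(y-y_w)\quad\text{for $y$ near }y_w.$$
If $e\in\ker\nabla^2h(y_w)$, then $h(y_w+te)=o(t^2)$, because $\nabla h(y_w)=0$. Using both signs of $t$, we obtain
$$w\perp\ker\nabla^2h(y_w).\tag{2.2}$$

Let $y$ be any zero of $h$. By convexity $h$ vanishes on the segment $[y_w,y]$, so $y-y_w\in\ker\nabla^2h(y_w)$. By (2.2), $w^Ty$ is therefore constant on the zero set of $h$. This holds for every $w$ in the open set $W$, so the zero set is a single point $y^*$.

Now (2.2) says that $\ker\nabla^2h(y^*)$ is orthogonal to $W$, and hence is trivial. Finally, a finite convex function with a unique minimizer grows at least linearly. □

The following lemma allows us to impose bonvexity at feasible points only. It is a variant for graphs of Sacksteder's convexity theorem [15]. The second half of its proof follows the idea of a lemma of Chern and Lashof [3] and Hartman and Nirenberg [7].

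**Lemma 2.3.** *Let $h\in C^2(R^m)$. If $\nabla^2h$ is nonsingular at some point, and is positive definite wherever it is nonsingular, then $h$ is convex.*

**Proof.** After a translation and subtraction of an affine function, we have $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)$ positive definite. Suppose that the open set $E$ on which $\nabla^2h$ has a negative eigenvalue is nonempty. Put
$$\mu(y)=\max_{0\le t\le1}h(ty),\qquad c=\inf_E\mu.$$
Since $h$ is strongly convex near $0$, we have $c>0$.

For a unit vector $e$, the function $t\mapsto h(te)$, $t\geq0$, is convex until it first reaches $c$, and its slope is positive for small $t>0$. It therefore reaches $c$ at a first time $\rho(e)<\infty$, with positive slope. It follows that $\rho$ is continuous. By compactness there are $\varepsilon>0$ and $c'>c$ such that $h\ge c'$ on the boundary of the bounded open set
$$\Omega=\{te:|e|=1,\ 0\le t<\rho(e)+\varepsilon\}.$$
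Any $y\in E$ with $\mu(y)<c'$ lies in $\Omega$. Hence the open set $O=E\cap\Omega\cap\{h<c'\}$ is nonempty.

Choose $y_0\in O$ at which the rank $\ell$ of $\nabla^2h$ is largest over $O$. Then $1\le\ell<m$. Take orthonormal coordinates $y=(\alpha,\beta)\in R^\ell\times R^{m-\ell}$ in which $\nabla^2h(y_0)=\operatorname{diag}(A,0)$. The matrix $A$ is nonsingular and has a negative eigenvalue. Let $O'$ be the open subset of $O$ on which $h_{\alpha\alpha}$ is nonsingular.

Near any point of $O'$, solve $\nabla_\alpha h(\alpha,\beta)=\zeta$ for $\alpha=U(\zeta,\beta)$, and put $\hat h(\zeta,\beta)=\zeta^TU-h(U,\beta)$. Then $\hat h$ is $C^2$, and
$$\hat h_\zeta=U,\qquad \hat h_\beta=-h_\beta,\qquad \hat h_{\zeta\zeta}=h_{\alpha\alpha}^{-1},\qquad \hat h_{\beta\beta}=h_{\beta\alpha}h_{\alpha\alpha}^{-1}h_{\alpha\beta}-h_{\beta\beta}=0.$$
The last equality holds because the rank is $\ell$ on $O'$. Thus $\hat h$ is affine in $\beta$, and so are its $\zeta$-derivatives. Consequently each local level set of $\nabla_\alpha h$ is an open piece of an affine subspace, with direction $\ker\nabla^2h$. On it, $\nabla h$ is constant and $h_{\alpha\alpha}^{-1}$ is affine.

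Take $0\ne e\in\ker\nabla^2h(y_0)$ with $e^T\nabla h(y_0)\le0$. Let $[0,\tau)$ be the maximal interval on which $y_0+te\in O'$; then $\tau<\infty$. The set of $t\in[0,\tau)$ with $\nabla^2h(y_0+te)e=0$ is relatively closed, and it is relatively open by the preceding paragraph. It is therefore the whole interval. So along this segment $h$ is nonincreasing and $h_{\alpha\alpha}^{-1}$ is affine in $t$.

In particular $h_{\alpha\alpha}^{-1}$ stays bounded. At $z=y_0+\tau e$, the matrix $h_{\alpha\alpha}$ is thus nonsingular, with the same inertia as $A$. Hence $z\in E$. Also $h(z)<c'$, so $z\in\Omega$. Therefore $z\in O'$, contrary to the maximality of $\tau$. □

**Lemma 2.4.** *Let $k$ be convex–concave. Then $V_1=V(k(\cdot,y))$ and $V_2=V(k(x,\cdot))$ do not depend on $y$ and $x$. There are vectors $a_i\in V_i$ and linear maps $B_i$ with values in $V_i$ such that*
$$\begin{aligned}k(x+d,y)&=k(x,y)+d^T(a_1+B_1y)&&(d\in V_1),\\ k(x,y+e)&=k(x,y)+e^T(a_2+B_2x)&&(e\in V_2).\end{aligned}\tag{2.3}$$

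**Proof.** Let $e\in V(k(x_0,\cdot))$, fix $y$, and put $\chi(x,t)=k(x,y+te)+k(x,y-te)$. With $x'=2x_0-x$, convexity in $x$ and concavity in $y$ give
$$\chi(x,t)\ge2\chi(x_0,t)-\chi(x',t)\ge4k(x_0,y)-2k(x',y).$$
The concave function $\chi(x,\cdot)$ is bounded below on $R$ and so is constant. Both of its concave summands are then affine, and $e\in V(k(x,\cdot))$.

The slope $\sigma_e(x)=e^T\nabla_yk(x,y)$ does not depend on $y$. It is convex in $x$, since it equals $\lim_{t\to\infty}k(x,te)/t$. The same is true of $\sigma_{-e}=-\sigma_e$, so $\sigma_e$ is affine. It is also linear in $e$, which gives the second identity. The first follows by symmetry. □

We write $\Pi_i$ for the orthogonal projection onto $V_i$.

## 3. Wolfe type second-order symmetric duality

Put
$$w(x,y,p)=\nabla_yk(x,y)+\nabla_{yy}k(x,y)p,\qquad \xi(u,v,r)=\nabla_xk(u,v)+\nabla_{xx}k(u,v)r.$$
The pair studied in [6] is as follows.

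*Primal (WP):*
$$\begin{aligned}&\text{Minimize}&&F(x,y,p)=k(x,y)-y^Tw(x,y,p)-\tfrac12p^T\nabla_{yy}k(x,y)p\\&\text{subject to}&&w(x,y,p)\in C_2^*,\quad x\in C_1.\end{aligned}$$

*Dual (WD):*
$$\begin{aligned}&\text{Maximize}&&G(u,v,r)=k(u,v)-u^T\xi(u,v,r)-\tfrac12r^T\nabla_{xx}k(u,v)r\\&\text{subject to}&&-\xi(u,v,r)\in C_1^*,\quad v\in C_2.\end{aligned}$$

Replacing $k$ by $(y,x)\mapsto-k(x,y)$ and exchanging the cones interchanges the two programs, up to the sign of the objective. "Optimal" means globally optimal unless stated otherwise.

We first determine what (H2) says.

**Proposition 3.1.** *Let $k$ be thrice differentiable, and let $(\bar x,\bar y,\bar p)$ be a local optimal solution of (WP) satisfying (H1). Let $T$ be the third derivative of $k(\bar x,\cdot)$ at $\bar y$. Then $T(\bar p,\bar p,\cdot)=0$. If $\bar p=0$, then $T=0$.*

**Proof.** Put $\bar w=w(\bar x,\bar y,\bar p)$ and $f(y)=k(\bar x,y)-\bar w^Ty$. For $y$ near $\bar y$, the point $(\bar x,y,-\nabla^2f(y)^{-1}\nabla f(y))$ is feasible and close to $(\bar x,\bar y,\bar p)$. Its objective value is
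$$\Phi(y)=f(y)-\tfrac12\nabla f(y)^T\nabla^2f(y)^{-1}\nabla f(y).$$
So $\Phi$ has a local minimum at $\bar y$, and differentiation gives $0=\nabla\Phi(\bar y)=\frac12T(\bar p,\bar p,\cdot)$.

Now let $\bar p=0$, so that $\nabla f(\bar y)=0$. With $H=\nabla^2f(\bar y)$,
$$\begin{aligned}\nabla f(\bar y+te)&=tHe+\tfrac12t^2T(e,e,\cdot)+o(t^2),\\ \nabla^2f(\bar y+te)^{-1}&=H^{-1}-tH^{-1}T(e,\cdot,\cdot)H^{-1}+o(t).\end{aligned}$$
Hence $\Phi(\bar y+te)=\Phi(\bar y)+\frac16t^3T(e,e,e)+o(t^3)$. Minimality forces $T(e,e,e)=0$ for all $e$. Since $T$ is symmetric, $T=0$. □

**Remark 3.1.** As a statement about the single vector $\bar p$, (H2) is thus equivalent to $\bar p=0$. As a statement about all vectors $p$, it fails at every local solution satisfying (H1), because it would give first $\bar p=0$ and then $T=0$.

### 3.1. The duality results

The weak duality hypotheses of [6] have two halves. They concern a feasible point $(u,v,r)$ of (WD) and a feasible point $(x,y,p)$ of (WP), respectively:

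- (B1) $k(\cdot,v)$ is $\eta_1$-bonvex at $u$, and $\eta_1(x',u)+u\in C_1$ for all $x'\in C_1$;
- (B2) $-k(x,\cdot)$ is $\eta_2$-bonvex at $y$, and $\eta_2(v',y)+y\in C_2$ for all $v'\in C_2$.

We allow $\eta_i$ to depend on the feasible point. The next theorem is [6, Theorem 3.1], split into these halves. On the semidefiniteness forced by second-order generalized convexity, see Zălinescu [17].

**Theorem 3.1** (*Weak duality*). *If (B2) holds at a feasible point $(x,y,p)$ of (WP), then $\nabla_{yy}k(x,y)$ is negative semidefinite and*
$$k(x,v')\le F(x,y,p)\quad\text{for all }v'\in C_2.\tag{3.1}$$
*If (B1) holds at a feasible point $(u,v,r)$ of (WD), then $\nabla_{xx}k(u,v)$ is positive semidefinite and*
$$G(u,v,r)\le k(x',v)\quad\text{for all }x'\in C_1.\tag{3.2}$$
*For feasible points, (3.1) and (3.2) together imply $F(x,y,p)\ge G(u,v,r)$.*

**Proof.** By (B2), for all $q$,
$$k(x,v')\le k(x,y)+\eta_2(v',y)^Tw(x,y,q)-\tfrac12q^T\nabla_{yy}k(x,y)q.$$
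Scaling $q$ gives the semidefiniteness. Taking $q=p$ and using $(\eta_2(v',y)+y)^Tw(x,y,p)\le0$ gives (3.1). The second assertion is symmetric, and $F\ge k(x,v)\ge G$ follows. □

Call $(\bar x,\bar v)\in C_1\times C_2$ a *Kuhn–Tucker pair* if
$$-\nabla_xk(\bar x,\bar v)\in N_{C_1}(\bar x),\qquad\nabla_yk(\bar x,\bar v)\in N_{C_2}(\bar v).$$
In that case $(\bar x,\bar v,0)$ is feasible for both programs, and $F=G=k(\bar x,\bar v)$ there.

We shall also use the following Slater condition:

- (S) (WP) has a feasible point $(x,y,p)$ such that $x\in\operatorname{ri}C_1$ if $C_1$ is not polyhedral, and $w(x,y,p)\in\operatorname{ri}C_2^*$ if $C_2$ is not polyhedral.

For polyhedral cones, (S) is just feasibility. It also follows from (H1), since $p\mapsto w(x,\bar y,p)$ is then onto for all $x$ near $\bar x$.

**Lemma 3.1.** *Let $x\in C_1$, let $k(x,\cdot)$ be concave, and let $\gamma\in R$ satisfy*
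$$k(x,v)\le\gamma\le F(x,y,p)$$
*for all $v\in C_2$ and all $(y,p)$ such that $(x,y,p)$ is feasible for (WP). Put $V=V(k(x,\cdot))$. Then there is a feasible point $(x,y^*,0)$ with*
$$F(x,y^*,0)=\gamma,\qquad\ker\nabla_{yy}k(x,y^*)=V.$$
*Moreover, $k(x,v)\le c-\delta\operatorname{dist}(v,V)$ on $C_2$ for some $c,\delta>0$.*

**Proof.** The convex sets $\{(y,t):t<k(x,y)\}$ and $C_2\times[\gamma,\infty)$ are disjoint. A separating hyperplane cannot be vertical, because the first set projects onto $R^m$. So there are $\bar w$ and $\beta$ with $k(x,y)\le\bar w^Ty+\beta$ on $R^m$ and $\bar w^Tv+\beta\le\gamma$ on $C_2$. It follows that $\bar w\in C_2^*$ and $\beta\le\gamma$. Thus
$$h(y)=\gamma+\bar w^Ty-k(x,y)$$
is convex and nonnegative.

If $\nabla h(y)+\nabla^2h(y)p=0$, then $w(x,y,p)=\bar w$. Hence $(x,y,p)$ is feasible, and
$$\gamma\le F(x,y,p)=\gamma-h(y)+\tfrac12p^T\nabla^2h(y)p.$$
This is (2.1). Let $y^*$ be given by Lemma 2.2. Then $\nabla_yk(x,y^*)=\bar w$ and $F(x,y^*,0)=\gamma$. The last assertion follows from the growth bound in Lemma 2.2, since $\bar w^Tv\le0$ on $C_2$. □

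Case (a) of the next lemma is essentially the first-order duality theorem of [2,4].

**Lemma 3.2.** *Let $(\bar x,y^*,0)$ be a local optimal solution of (WP). Suppose that either*

(a) *$\nabla_{yy}k(\bar x,y^*)$ is nonsingular, or*

(b) *$k$ is convex–concave, $\ker\nabla_{yy}k(\bar x,y^*)=V_2$, and (S) holds.*

*Then there is a Kuhn–Tucker pair $(\bar x,\bar v)$ with $k(\bar x,\bar v)=F(\bar x,y^*,0)$. In case (a) one may take $\bar v=y^*$.*

**Proof.** In case (a), take $V_2=\{0\}$ and let $\Pi_2,a_2,B_2$ be zero. In both cases $\Pi_2\nabla_yk(x,y)=a_2+B_2x$ identically, and $\Pi_2\nabla_{yy}k=0$. Put $\bar w=\nabla_yk(\bar x,y^*)$ and
$$Z=\{(x,w)\in C_1\times C_2^*:\Pi_2w=a_2+B_2x\}.$$

The matrix $\nabla_{yy}k(\bar x,y^*)$ is nonsingular on $V_2^\perp$. By the implicit function theorem there is a $C^1$ map $y(x,w)\in y^*+V_2^\perp$, defined near $(\bar x,\bar w)$, with $y(\bar x,\bar w)=y^*$ and
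$$(I-\Pi_2)\big(\nabla_yk(x,y(x,w))-w\big)=0.$$
For $(x,w)\in Z$ this gives $\nabla_yk(x,y(x,w))=w$. So $(x,y(x,w),0)$ is feasible, with objective value
$$\Psi(x,w)=k(x,y(x,w))-w^Ty(x,w).$$
Thus $(\bar x,\bar w)$ is a local minimizer of $\Psi$ on the convex set $Z$, and $-\nabla\Psi(\bar x,\bar w)=(-\nabla_xk(\bar x,y^*),\,y^*)$ is normal to $Z$ there.

The normal cone of a finite intersection of convex sets is the sum of their normal cones, provided that some common point lies in the relative interior of each nonpolyhedral set [14, Corollary 23.8.1]. In case (b), condition (S) supplies such a point for $C_1\times R^m$, $R^n\times C_2^*$ and the affine constraint of $Z$. In case (a), $Z$ is simply a product. In both cases we obtain $e\in V_2$ with
$$-\nabla_xk(\bar x,y^*)-B_2^Te\in N_{C_1}(\bar x),\qquad y^*+e\in N_{C_2^*}(\bar w)=C_2\cap\bar w^\perp.$$

Put $\bar v=y^*+e$. By (2.3), or trivially in case (a),
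$$\nabla_xk(\bar x,\bar v)=\nabla_xk(\bar x,y^*)+B_2^Te,\qquad\nabla_yk(\bar x,\bar v)=\bar w.$$
Hence $(\bar x,\bar v)$ is a Kuhn–Tucker pair. Finally,
$$k(\bar x,\bar v)=k(\bar x,y^*)+e^T\bar w=k(\bar x,y^*)-\bar w^Ty^*=F(\bar x,y^*,0).\qquad\square$$

**Theorem 3.2** (*Strong duality*). *Let $k$ be of class $C^2$, and let $(\bar x,\bar y,\bar p)$ be a global optimal solution of (WP). Suppose that either*

(I) *$k(\bar x,\cdot)$ is concave and $\nabla_{yy}k(\bar x,y)$ is nonsingular for at least one $y$, or*

(II) *$k$ is convex–concave and (S) holds, as it does whenever both cones are polyhedral.*

*Then the following are equivalent:*

(a) *$k(\bar x,v)\le F(\bar x,\bar y,\bar p)$ for all $v\in C_2$;*

(b) *there is a Kuhn–Tucker pair $(\bar x,\bar v)$ with $k(\bar x,\bar v)=F(\bar x,\bar y,\bar p)$.*

*When they hold, $(\bar x,\bar v,0)$ is optimal for (WP) and feasible for (WD), and*
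$$G(\bar x,\bar v,0)=F(\bar x,\bar y,\bar p).$$
*If, in addition, (3.2) holds at all feasible points of (WD), then $(\bar x,\bar v,0)$ is optimal for (WD).*

**Proof.** Assume (a). By optimality, Lemma 3.1 applies with $x=\bar x$ and $\gamma=F(\bar x,\bar y,\bar p)$. It gives an optimal solution $(\bar x,y^*,0)$ with $\ker\nabla_{yy}k(\bar x,y^*)=V(k(\bar x,\cdot))$. This subspace is $\{0\}$ under (I) and $V_2$ under (II). So Lemma 3.2 gives (b).

Conversely, assume (b). For $v\in C_2$, concavity gives
$$k(\bar x,v)\le k(\bar x,\bar v)+\nabla_yk(\bar x,\bar v)^T(v-\bar v)\le k(\bar x,\bar v),$$
which is (a).

Feasibility and equality of values follow from (b). Under (3.2), every dual feasible point satisfies $G(u,v,r)\le k(\bar x,v)\le F(\bar x,\bar y,\bar p)$. □

**Corollary 3.1.** *Let $(\bar x,\bar y,\bar p)$ be a global optimal solution of (WP) satisfying (H1). Let (B2) hold at all feasible points of the form $(\bar x,y,p)$. Then there is $\bar v$ such that $(\bar x,\bar v,0)$ is feasible for both programs and*
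$$F(\bar x,\bar y,\bar p)=F(\bar x,\bar v,0)=G(\bar x,\bar v,0).$$
*If (B1) holds at all feasible points of (WD), then $(\bar x,\bar v,0)$ is optimal for both programs.*

**Proof.** If $\nabla_{yy}k(\bar x,y)$ is nonsingular, some $p$ gives $w(\bar x,y,p)=0\in C_2^*$. By Theorem 3.1 the matrix is then negative definite. Lemma 2.3 shows that $k(\bar x,\cdot)$ is concave, so (I) holds. Condition (a) is (3.1), and (B1) implies (3.2). □

**Remark 3.2.** The local statement of [6, Theorem 3.2] is also recovered. Its hypotheses give $\bar p=0$ by Proposition 3.1, and Lemma 3.2(a) then applies with $y^*=\bar y$.

**Theorem 3.3** (*Converse duality*). *Let $(\bar u,\bar v,\bar r)$ be a global optimal solution of (WD). Suppose that either*

(I) *$k(\cdot,\bar v)$ is convex and $\nabla_{xx}k(u,\bar v)$ is nonsingular for at least one $u$, or*

(II) *$k$ is convex–concave, and (WD) has a feasible point $(u,v,r)$ with $v\in\operatorname{ri}C_2$ if $C_2$ is not polyhedral, and $-\xi(u,v,r)\in\operatorname{ri}C_1^*$ if $C_1$ is not polyhedral.*

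*Then there is a Kuhn–Tucker pair $(\bar x,\bar v)$ with $k(\bar x,\bar v)=G(\bar u,\bar v,\bar r)$ if and only if (3.2) holds at $(\bar u,\bar v,\bar r)$. In that case $(\bar x,\bar v,0)$ is optimal for (WP), provided that (3.1) holds at all feasible points of (WP).*

**Proof.** Apply Theorem 3.2 to $(y,x)\mapsto-k(x,y)$ with the cones exchanged. □

For polyhedral cones, the existence of an optimal solution need not be assumed either.

**Theorem 3.4** (*Existence*). *The following are equivalent:*

(a) *$C_1$ and $C_2$ are polyhedral;*

(b) *whenever $k$ is convex–concave, (3.1) and (3.2) hold at all feasible points, and one of (WP), (WD) has a finite optimal value, there is a Kuhn–Tucker pair $(\bar x,\bar v)$, and $(\bar x,\bar v,0)$ is optimal for both programs.*

**Proof.** Assume (a), and let $k$ be as in (b). By symmetry we may suppose that (WP) has a finite value. Let $x_0$ be the first component of a feasible point, and put $\gamma(x)=\sup_{v\in C_2}k(x,v)$. By (3.1), $\gamma(x_0)$ is finite. By Lemma 3.1, every finite value of $\gamma$ on $C_1$ is the value of $F$ at a feasible point.

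We first show that (WD) is feasible. For $v\in C_2$, Lemma 2.1(b) gives $u$ with $\ker\nabla_{xx}k(u,v)=V_1$. As $r$ varies, $\xi(u,v,r)$ runs through all $\xi$ with $\Pi_1\xi=a_1+B_1v$. If (WD) were infeasible, the polyhedra $a_1+B_1C_2$ and $-\Pi_1C_1^*$ would therefore be disjoint. Strong separation in $V_1$ would give $d\in V_1$ with
$$d^T(a_1+B_1v)\le-1\quad(v\in C_2),\qquad d^T\xi\ge0\quad(\xi\in-C_1^*).$$
Then $d\in C_1$, and (2.3) gives $\gamma(x_0+td)\le\gamma(x_0)-t$ for $t\ge0$. This would make (WP) unbounded below. So (WD) has a feasible point; let $v_0$ be its second component.

Lemma 3.1 and its symmetric counterpart give $c,\delta>0$ such that, for $x\in C_1$ and $y\in C_2$,
$$k(x_0,y)\le c-\delta|y-\Pi_2y|,\qquad k(x,v_0)\ge\delta|x-\Pi_1x|-c.\tag{3.3}$$
Put $K=C_1\times C_2$ and $\Pi=\Pi_1\times\Pi_2$. For $0<\varepsilon\le1$, the function $k_\varepsilon=k+\frac\varepsilon2(|x|^2-|y|^2)$ is strongly convex in $x$ and strongly concave in $y$. It therefore has a saddle point $z_\varepsilon=(x_\varepsilon,y_\varepsilon)$ on $K$ [14, Theorem 37.6]. From $k_\varepsilon(x_\varepsilon,v_0)\le k_\varepsilon(x_0,y_\varepsilon)$ and (3.3),
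$$\delta|z_\varepsilon-\Pi z_\varepsilon|+\tfrac\varepsilon2|z_\varepsilon|^2\le2c+\tfrac12(|x_0|^2+|v_0|^2).$$
Hence $\varepsilon z_\varepsilon\to0$ as $\varepsilon\to0$, and $b_\varepsilon=z_\varepsilon-\Pi z_\varepsilon$ converges to some $b$ along a sequence $\varepsilon\to0$.

Let $J=(\nabla_xk,-\nabla_yk)$. By (2.3),
$$J(z)=J(z-\Pi z)+Dz,\qquad\text{where }D(x,y)=(B_2^T\Pi_2y,\,-B_1^T\Pi_1x).$$
Since $K$ is polyhedral, the graph of $N_K$ is a finite union of polyhedral cones. Its linear image
$$\Gamma=\{(z-\Pi z,\,-Dz-\nu):z\in K,\ \nu\in N_K(z)\}$$
is therefore closed. The saddle point condition $-J(z_\varepsilon)-\varepsilon z_\varepsilon\in N_K(z_\varepsilon)$ gives $(b_\varepsilon,J(b_\varepsilon)+\varepsilon z_\varepsilon)\in\Gamma$. In the limit, $(b,J(b))\in\Gamma$. So some $z\in K$ has $z-\Pi z=b$ and $-J(z)=-J(b)-Dz\in N_K(z)$. This $z$ is a Kuhn–Tucker pair, and optimality follows from Theorem 3.1.

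For the converse we use Mirkil's theorem [12], as Martínez-Legaz et al. [11] do for attainment in quadratic programming. It states that a convex cone whose orthogonal projections onto all two-dimensional subspaces are closed is polyhedral.

If $C_2$ is not polyhedral, choose such a projection $P$ and a point $b\in\overline{PC_2}\setminus PC_2$. Put $k(x,y)=-|Py-b|^2$. This is a convex–concave quadratic, so (B1) and (B2) hold with $\eta_1(x,u)=x-u$ and $\eta_2(v,y)=v-y$. By (3.1), $(0,b,0)$ is optimal for (WP), with value $0$. However, $G=-|Pv-b|^2$ does not attain its supremum $0$ over $v\in C_2$. Thus (b) fails. The case of $C_1$ is symmetric. □

## 4. Mond–Weir type second-order symmetric duality

The Mond–Weir pair of [6] is as follows.

*Primal (MP):*
$$\begin{aligned}&\text{Minimize}&&L(x,y,p)=k(x,y)-\tfrac12p^T\nabla_{yy}k(x,y)p\\&\text{subject to}&&w(x,y,p)\in C_2^*,\quad y^Tw(x,y,p)\ge0,\quad x\in C_1.\end{aligned}$$

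*Dual (MD):*
$$\begin{aligned}&\text{Maximize}&&M(u,v,r)=k(u,v)-\tfrac12r^T\nabla_{xx}k(u,v)r\\&\text{subject to}&&-\xi(u,v,r)\in C_1^*,\quad u^T\xi(u,v,r)\le0,\quad v\in C_2.\end{aligned}$$

Their feasible points are feasible for (WP) and (WD), and satisfy $L\ge F$ and $M\le G$, respectively. A Kuhn–Tucker pair gives a feasible point of both, with $L=M$. Hence, for polyhedral cones and $k$ as in Theorem 3.4(b), (MP) and (MD) also have a common optimal solution.

For arbitrary cones, [6, Theorem 4.2] assumes a sign condition on $\bar p^T\nabla_yk(\bar x,\bar y)$ and that $w(\bar x,\bar y,\bar p)\ne0$. The next theorem needs neither. It does not contain that result, since it uses bonvexity in place of pseudobonvexity and concerns global solutions.

**Theorem 4.1** (*Strong duality*). *Let $(\bar x,\bar y,\bar p)$ be a global optimal solution of (MP) satisfying (H1), and let (B2) hold at all feasible points of (WP). Then there is $\bar v$ such that $(\bar x,\bar v,0)$ is feasible for (MD) and $M(\bar x,\bar v,0)=L(\bar x,\bar y,\bar p)$. This point is optimal for (MD) if (B1) holds at all feasible points of (MD).*

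**Proof.** Let $x\in C_1$ be so close to $\bar x$ that $\nabla_{yy}k(x,\bar y)$ is nonsingular. As in Corollary 3.1, $k(x,\cdot)$ is concave. By (3.1), $\gamma(x)=\sup_{C_2}k(x,\cdot)$ is finite. Lemma 3.1 gives a feasible point $(x,y_x,0)$ of (WP), with nonsingular Hessian, such that
$$F(x,y_x,0)=\gamma(x)\le F(x,y,p)\quad\text{for all feasible }(x,y,p).\tag{4.1}$$

Apply Lemma 3.2(a) to the function $(x',y)\mapsto k(x,y)$, which does not depend on $x'$. It gives $y_x^T\nabla_yk(x,y_x)=0$. So $(x,y_x,0)$ is feasible for (MP), with value $\gamma(x)$. Therefore
$$\gamma(\bar x)\le F(\bar x,\bar y,\bar p)\le L(\bar x,\bar y,\bar p)\le\gamma(x).$$
Taking $x=\bar x$ gives $L(\bar x,\bar y,\bar p)=\gamma(\bar x)$. Together with (4.1), the same chain shows that $(\bar x,y_{\bar x},0)$ is a local optimal solution of (WP).

By Lemma 3.2(a), $(\bar x,y_{\bar x})$ is a Kuhn–Tucker pair with value $\gamma(\bar x)$. Take $\bar v=y_{\bar x}$. Under (B1), optimality follows from $M\le G\le\gamma(\bar x)$. □

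The converse duality theorem follows by symmetry.

## 5. Examples

In the first two examples, $C_1=C_2=R$ and $k(x,y)=x^2-h(y)$, where
$$h\ge h(0)=0,\qquad h''>0,\qquad h'^2\ge2hh''.$$
Then (H1) holds everywhere, and (B1), (B2) hold with $\eta_1=x-u$ and $\eta_2=-h'(y)/h''(y)$. At feasible points,
$$p=-\frac{h'(y)}{h''(y)},\qquad F=x^2+\frac{h'(y)^2-2h(y)h''(y)}{2h''(y)},\qquad G=-h(v).$$

**Example 5.1** (*The second component must be allowed to change*). Let $h=s^2$, where $s(0)=0$ and $s'(y)=1+\frac16\max(1-y^2,0)^3$. On $[-1,1]$ we have $|s|\le\frac76$ and $|s''|\le\frac25$, and $s''=0$ elsewhere. Hence
$$h''=2(s'^2+ss'')>0,\qquad h'^2-2hh''=-4s^3s''\ge0.$$
For $y\ge1$, $s(y)=y+\frac8{105}$. So $(0,2,-2-\frac8{105})$ is optimal for (WP), with value $0$, and (H2) fails there. Corollary 3.1 applies. Every dual optimal solution has $v=0$, which is neither $\bar y$ nor $\bar y+\bar p$.

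**Example 5.2** (*Local optimality is not enough*). Let $h$ be smooth and even, with $h(0)=0$. Let $h''$ be nonincreasing on $[0,\infty)$, with $h''(0)=2$ and $h''=1$ on $[1,\infty)$. Since $(h'^2-2hh'')'=-2hh'''$, the function $h'^2-2hh''$ is nonnegative and equals a positive constant on $[1,\infty)$. Thus $(0,2,-h'(2))$ is a local optimal solution of (WP) with $F>0$, whereas $G\le0$ at every dual feasible point.

**Example 5.3** (*Convexity–concavity on the cones alone is not enough*). Let $C_1=C_2=R_+$ and $k(x,y)=-x+x^2y$. This function is linear in $y$, and convex in $x$ for $y\ge0$. Conditions (B1) and (B2) hold at all feasible points, and (WP) has the optimal solution $(0,0,0)$. However, (WD) maximizes $-v(u+r)^2$ subject to $2v(u+r)\ge1$ and $v\ge0$, and its supremum $0$ is not attained. So in Theorems 3.2(II) and 3.4, convexity–concavity on the whole space cannot be replaced by convexity–concavity on $C_1\times C_2$.

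**Remark 5.1.** The example in [6, Section 5] satisfies (H1) everywhere and (H2) for all $p$. By Remark 3.1, its primal has no local optimal solution. It is in fact unbounded below, so its value is not $-2$ as stated there: the feasible points $x=0$, $y=(t,t)$, $p=(-t,-t)$ give $F=-(t^2-2t+2)e^t$.
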